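# Learning with uniform positive examples and one-sided uniform convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kern showed that convex bodies can be learned when the positive examples are uniform on the target, however the negative examples are distributed. We ask which concept classes share this property, counting only examples and admitting hypotheses outside the class. We prove that a suitably measurable class of sets of volume at least $v>0$ in a probability space is learnable if and only if it obeys one half of the uniform law of large numbers: a large uniform sample gives no concept much less than its share of points. A local form of this condition determines the sample complexity, up to a constant factor in the error $\varepsilon$, an additive $1/\varepsilon$, and factors polylogarithmic in the sample size, $1/\varepsilon$ and $1/v$. Without any bound on the volumes, the limiting one-sided discrepancy is exactly the volume that a learner must give up in the worst case. For arbitrarily small concepts we also characterize learnability, provided that the target can be approximated in relative volume from positive examples.

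*Keywords:* PAC learning, uniform distribution, uniform convergence, sample complexity

## 1. Introduction

Let $(R,\lambda)$ be a probability space, for instance a bounded region of $\mathbb R^d$ with normalized Lebesgue measure. We call $|A|:=\lambda(A)$ the volume of $A$. Let $\mathcal C$ be a nonempty class of sets $K\subsetneq R$ of positive volume, subject to the usual measurability condition (see Section 2).

We consider the model in which Kern [13] learned convex bodies. An unknown target $K\in\mathcal C$ comes with two sources of independent examples. Positive examples follow the uniform distribution $D^+$ on $K$. Negative examples follow an unknown, arbitrary distribution $D^-$ on $R\setminus K$. A *learner* knows $\lambda$ and $\mathcal C$ and may be randomized. It draws $n$ examples of each kind and returns a set $H\subseteq R$, whose errors are

$$\varepsilon^+:=\frac{|K\setminus H|}{|K|},\qquad \varepsilon^-:=D^-(H).$$

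Let $n(\varepsilon)$ be the least $n\ge1$ for which some learner achieves $\mathbb E(\varepsilon^++\varepsilon^-)\le\varepsilon$ for all $K$ and $D^-$. The class is *learnable* if $n(\varepsilon)$ is finite for every $\varepsilon>0$. By Markov's inequality, this agrees with the definition that uses a confidence parameter. Unlike [13], we do not bound the running time and do not require $H\in\mathcal C$.

If both distributions are arbitrary, learnability amounts to finite VC-dimension [4]. If all examples come from one known distribution, as in Baum's work on convex sets [1], it amounts to total boundedness in the distance $|K\triangle L|$. This is the theorem of Benedek and Itai [3]. Neither criterion fits Kern's model. Convex bodies have infinite VC-dimension, and Section 3 gives a totally bounded class that cannot be learned at all. For general families of distributions, entropy bounds do not suffice [9], and there are impossibility results for characterizations by a dimension [17].

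Kern's model nevertheless has a simple criterion. Let $x_1,\dots,x_M$ be independent points with law $\lambda$, and let $\lambda_M(A)$ be the fraction of them in $A$. For $\mathcal A\subseteq\mathcal C$ put

$$\xi_M(A):=|A|-\lambda_M(A),\qquad \Delta_M(\mathcal A):=\mathbb E\sup_{L\in\mathcal A}\xi_M(L).$$

There is no absolute value, so only a shortage of points counts. We prove the following in Section 2.

- If all concepts have volume at least $v>0$, then $\mathcal C$ is learnable if and only if $\Delta_M(\mathcal C)\to0$ (Corollary 2.7).
- For such classes, the values of $\Delta_M$ on balls in $\mathcal C$ determine $n(\varepsilon)+1/\varepsilon$, up to a constant factor in $\varepsilon$ and factors polylogarithmic in this number and in $1/v$ (Theorem 2.8).
- For every class, $\lim_M\Delta_M(\mathcal C)$ is the infimum of the worst-case losses $\mathbb E|K\setminus H|$ that are compatible with arbitrarily small $\mathbb E\varepsilon^-$ (Theorem 2.6).
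- If concepts may be arbitrarily small, two-sided uniform convergence under $D^+$ alone, at a rate independent of the target, is sufficient. A local one-sided condition is necessary, and it is sufficient if the target can be approximated in relative volume from positive examples (Theorem 2.9).

None of these conditions involves $D^-$, under which no uniform law of large numbers need hold. For example, convex sets shatter every finite subset of a sphere. Agreement with the negative examples therefore does not by itself bound $\varepsilon^-$. Kern avoids this difficulty by using the convex hull, which lies inside the target. A general class has no hull, and we have to construct a substitute.

The closest earlier results are the theorem of Benedek and Itai and a theorem of Vapnik and Chervonenkis [21]. The latter characterizes the nontrivial consistency of one algorithm, empirical risk minimization, by one-sided uniform convergence under the distribution of the data. Our criterion concerns all algorithms, and it refers to $\lambda$ only. Learning from positive examples alone, without the assumption of uniformity, is treated in [2,18,20]. Lower bounds for convex bodies can be found in [15].

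## 2. The main result

We assume that $R$ is a standard Borel space and that $\mathcal C=\{K_t\}$, where $t$ ranges over a standard Borel space and $\{(t,x):x\in K_t\}$ is Borel. Countable classes and the convex bodies qualify. The suprema below are then universally measurable, and near-maximizers can be selected measurably [8, Section 5.3]. We speak of maximizers, since the loss can be made arbitrarily small. For a learner, the event $z\in H$ is assumed to be universally measurable in $z$, the examples and the random seed.

Logarithms are natural, and $c_1,c_2,\dots$ are absolute constants. Distance means volume of the symmetric difference, and

$$B(K,a):=\{L\in\mathcal C:|K\triangle L|\le a\}.$$

For nonempty $\mathcal A$ we have $\Delta_M(\mathcal A)\ge0$. Moreover, $\Delta_M(\mathcal A)$ is nonincreasing in $M$, because $\lambda_{M+1}$ is the average of the empirical measures obtained by omitting one point. We denote the limit by $\Delta(\mathcal A)$.

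The first two lemmas show that a one-sided bound already controls covering numbers. In both, $\mathcal A$ is a nonempty subclass whose members lie within distance $a$ of a set $K_0$.

**Lemma 2.1.** *For every measurable $A\subseteq R$,*

$$\mathbb E\sup_{L\in\mathcal A}\xi_M(L\cap A)\le\Delta_M(\mathcal A)+\sqrt{a/M}.$$

**Proof.** Let $A'=R\setminus A$. We may assume $|A'|>0$. Condition on the sample points that fall in $A$ and on their indices. The other points are uniform on $A'$, so the conditional mean of $\xi_M(L)$ is

$$\xi_M(L\cap A)+\xi_M(A')\,\frac{|L\cap A'|}{|A'|}.$$

Replacing $L$ by $K_0$ changes the last quotient by at most $\min(1,a/|A'|)\le\sqrt{a/|A'|}$. The variable $\xi_M(A')$ has mean zero and variance at most $|A'|/M$. The claim follows from Jensen's inequality. $\square$

**Lemma 2.2.** *If $\Delta_M(\mathcal A)\le a/100$ and $aM\ge10^4$, then $\mathcal A$ is covered by at most $2(M+1)^{4aM}$ balls of radius $a/6$ with centers in $\mathcal A$.*

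**Proof.** Let $\mathcal P\subseteq\mathcal A$ be finite, with pairwise distances greater than $a/6$. Call $K\in\mathcal P$ *good* if

$$\sup_{L\in\mathcal A}\xi_M(L\setminus K)\le 2a/25$$

and at most $4aM$ sample points lie in $K\triangle K_0$. The supremum is nonnegative, and its mean is at most $a/50$ by Lemma 2.1. By Markov's inequality, $K$ is good with probability at least $1/2$. Fix a sample for which at least half of $\mathcal P$ is good.

If two good sets $K,L$ contain the same sample points, then $|L\setminus K|=\xi_M(L\setminus K)\le2a/25$, and likewise for $|K\setminus L|$. Since $4/25<1/6$, this forces $K=L$. Thus the good sets have distinct index sets $\{i:x_i\in K\triangle K_0\}$, of which there are at most $(M+1)^{4aM}$. Now take $\mathcal P$ maximal. $\square$

The next lemma is our substitute for the convex hull. Its greedy argument is in the spirit of the container lemma of Campos and Samotij [6] and of the potential used in [11].

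**Lemma 2.3.** *Let $\mathcal S$ be a nonempty family with $\mathbb E\sup_{S\in\mathcal S}\lambda_M(S)\le s$. One can assign to every finite $T\subseteq R$ a set $U(T)$ of volume at most $2s$ with the following property. If $y_1,\dots,y_t$ lie in one member of $\mathcal S$ and $y_j\notin U(\{y_1,\dots,y_{j-1}\})$ for all $j$, then $t\le2sM$.*

**Proof.** Call $T$ feasible if it is contained in a member of $\mathcal S$. For infeasible $T$ let $U(T)=\emptyset$. For feasible $T$ put

$$F_m(T):=\mathbb E\max_{T\subseteq S\in\mathcal S}\#\{i\le m:x_i\in S\}.$$

Let $U(T)$ consist of those $y$ for which $T\cup\{y\}$ is feasible and

$$F_{M-1}(T\cup\{y\})\ge F_{M-1}(T)-\tfrac12 .$$

We have $0\le F_{M-1}\le F_M\le sM$. Each $y_j$ lowers $F_{M-1}$ by more than $1/2$, which gives the bound on $t$.

To bound the volume, condition on $x_M=y$. The maximum defining $F_M(T)$ always has conditional mean at least $F_{M-1}(T)$. If $y\in U(T)$, its conditional mean is at least $1+F_{M-1}(T\cup\{y\})\ge F_{M-1}(T)+\frac12$. Hence

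$$F_M(T)-F_{M-1}(T)\ge|U(T)|/2.$$

Deleting a random sample point shows that $F_{M-1}(T)\ge(1-1/M)F_M(T)$. So the left side is at most $F_M(T)/M\le s$. $\square$

Our second way of producing hypotheses is a hybrid argument, of the kind used by Cover [7] and by Kothari and Livni [14]. We apply it to points instead of labels. Let $*$ be an extra point outside $R$, and let $\alpha_m$ denote the empirical measure of $m$ independent points with law $\alpha$.

**Lemma 2.4.** *Let $\alpha,\beta$ be distributions on $R\cup\{*\}$, and let $g:\mathcal C\to[0,1]$ be measurable. From $g$ and at most $m$ draws from each of $\alpha$ and $\beta$, one can construct a random set $H\subseteq R$ with*

$$\mathbb E\big(\alpha(H)-\beta(H)\big)\ \ge\ \sup_{L\in\mathcal C}\big(g(L)-\beta(L)\big)-\mathbb E\sup_{L\in\mathcal C}\big(g(L)-\alpha_m(L)\big).$$

**Proof.** Put

$$G(y_1,\dots,y_m):=\sup_{L\in\mathcal C}\big(m\,g(L)-\#\{i:y_i\in L\}\big).$$

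Choose $t\in\{1,\dots,m\}$ and $\tau\in[0,1]$ uniformly. Draw $y_i$ from $\beta$ for $i<t$ and from $\alpha$ for $i>t$. Let $q(z)$ be the value of $G$ with $y_t=*$ minus its value with $y_t=z$. Then $0\le q\le1$ and $q(*)=0$. Take $H=\{z:q(z)>\tau\}$.

Let $G_t$ be the mean of $G$ when the first $t$ arguments have law $\beta$ and the others have law $\alpha$. Given $t$, the mean of $\alpha(H)-\beta(H)$ is $\mathbb E\int q\,d(\alpha-\beta)=G_t-G_{t-1}$. Averaging over $t$ gives $(G_m-G_0)/m$. Finally, $G_m/m\ge\sup_L(g(L)-\beta(L))$ and $G_0/m=\mathbb E\sup_L(g(L)-\alpha_m(L))$. $\square$

For the converse, we will let a learner describe the concept that is worst for a given sample. The last lemma says that a concept with a short approximate description cannot lack many points. It combines the compression argument of [19] with a change of measure. Divergence means Kullback–Leibler divergence.

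**Lemma 2.5.** *Let $W$ be a random element, possibly dependent on $x=(x_1,\dots,x_M)$, which determines a set $I\subseteq\{1,\dots,M\}$. Let $H$ be a set determined by $W$ and $(x_i)_{i\in I}$. Suppose that the law of $(x,W)$ has divergence at most $J$ from $\lambda^M\otimes Q$, for some distribution $Q$. Then for every random concept $L$, every fixed set $K$ and $0<\theta\le1$,*

$$\mathbb E\xi_M(L)\le\theta\,\mathbb E|K\triangle L|+(1+\theta)\,\mathbb E|L\setminus H|+\mathbb E\lambda_M(H\setminus L)+\frac{J/\theta+2\,\mathbb E\#I}{M}.$$

**Proof.** Let $f=1_H-1_K$ and

$$Z:=\sum_{i\notin I}\Big(\theta\int f\,d\lambda-\theta f(x_i)-\theta^2|H\triangle K|\Big).$$

Under $\lambda^M\otimes Q$, conditioning on $W$ and $(x_i)_{i\in I}$ fixes $f$ and leaves the other points independent with law $\lambda$. Since $e^{-u}\le1-u+u^2$ on $[-1,1]$, the mean of $e^Z$ under this law is at most $1$. The Donsker–Varadhan inequality gives $\mathbb EZ\le J$ under the true law. Each index in $I$ contributes at most $2$ to $\sum_i(\int f\,d\lambda-f(x_i))$, and $\mathbb E\xi_M(K)=0$. Therefore

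$$\mathbb E\xi_M(H)\le\theta\,\mathbb E|H\triangle K|+(J/\theta+2\,\mathbb E\#I)/M.$$

Combine this with the inequalities

$$\xi_M(L)\le\xi_M(H)-|H\setminus L|+|L\setminus H|+\lambda_M(H\setminus L),$$

$$|H\triangle K|\le|K\triangle L|+|H\setminus L|+|L\setminus H|.$$

The resulting coefficient of $\mathbb E|H\setminus L|$ is $\theta-1\le0$. $\square$

We can now find the best attainable error for an arbitrary class, measured in absolute volume.

**Theorem 2.6.** *Let $\Delta=\Delta(\mathcal C)$.*

*(a) For every $\gamma>0$ there is a learner with $\mathbb E|K\setminus H|\le\Delta+\gamma$ and $\mathbb ED^-(H)\le\gamma$ for all $K$ and $D^-$.*

*(b) Every learner satisfies $\sup_{K,D^-}\mathbb E\big(|K\setminus H|+D^-(H)\big)\ge\Delta$.*

**Proof.** (a) Assume $\gamma\le1$, and define $p$ by $(1-p)/p=3/\gamma$. We use the following two distributions.

- A draw from $\alpha$ is a point with law $\lambda$ with probability $p$, and is $*$ otherwise.
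- A draw from $\beta$ is a negative example with probability $1-p$. Otherwise it is a point with law $\lambda$, replaced by $*$ if it lies in $K$.

Then $\beta(K)=0$ and $\alpha(H)-\beta(H)=p|H\cap K|-(1-p)D^-(H)$.

Take $g(L)=p|L|$. Let $b$ be the number of points other than $*$ among $m$ draws from $\alpha$. Then

$$\mathbb E\sup_L\big(g(L)-\alpha_m(L)\big)\le\mathbb E\Big(\frac bm\Delta_b(\mathcal C)+\Big|p-\frac bm\Big|\Big),$$

and the right side tends to $p\Delta$. For a large $m$, independent of $K$ and $D^-$, Lemma 2.4 thus gives

$$\mathbb E\big(|K\setminus H|+(3/\gamma)D^-(H)\big)\le\Delta+\gamma .$$

By Markov's inequality, the expression in parentheses is at most $\Delta+2\gamma\le3$ with probability at least $\gamma/3$. In that case

$$|K\setminus H|\le\Delta+2\gamma,\qquad D^-(H)\le\gamma. \tag{1}$$

The learner cannot draw from $\beta$, since it does not know which points to replace. As in [12], it tries all of the at most $2^m$ possibilities. After enough independent repetitions it has a list of bounded length which, with probability at least $1-\gamma$, contains a set satisfying (1).

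With probability at least $1-\gamma$, enough fresh examples estimate $D^+$ and $D^-$ within $\gamma$ on the whole list. Among the sets with estimated $D^-$-measure at most $2\gamma$, return one with the largest estimated $D^+$-measure. If there is none, return $\emptyset$. With probability at least $1-2\gamma$, the result has $|K\setminus H|\le\Delta+4\gamma$ and $D^-(H)\le3\gamma$. Replacing $\gamma$ by $\gamma/6$ proves (a).

(b) Let the learner use $n$ examples of each kind, and let $\rho$ be the supremum in question. Fix $v>0$, draw $x_1,\dots,x_M$, and let $L\in\mathcal C$ maximize $\xi_M$. If $|L|<v$, put $H=\emptyset$. Otherwise, if $L$ contains the whole sample, put $H=R$. In the remaining case, obtain $H$ by running the learner with target $L$ and with $D^-$ uniform on the sample points outside $L$. Then

$$\mathbb E\big(|L\setminus H|+\lambda_M(H\setminus L)\big)\le\rho+v.$$

Let $W$ record the case, the positive examples, the indices of the negative examples, and the seed. Under $Q$, let the case and the indices be uniform, let the positive examples have law $\lambda$, and let the seed have its usual law. Lemma 2.5 applies with $J=\log3+n\log(M/v)$, $\#I\le n$ and $K=\emptyset$. Letting $M\to\infty$ gives $\Delta\le\theta+(1+\theta)(\rho+v)$. Now let $\theta$ and $v$ tend to $0$. $\square$

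**Corollary 2.7.** *A class whose members have volume at least $v>0$ is learnable if and only if $\Delta_M(\mathcal C)\to0$.*

**Proof.** Use Theorem 2.6 and $v\varepsilon^+\le|K\setminus H|\le\varepsilon^+$. $\square$

To determine the number of examples, we apply the same quantity to balls.

**Definition.** $N(\varepsilon)$ is the least integer $N\ge1/\varepsilon$ such that

$$\Delta_{\lceil N/|K|\rceil}\big(B(K,a)\big)\le\frac a{100}\qquad\text{for all }K\in\mathcal C\text{ and all }a\ge\varepsilon|K|.$$

If there is no such integer, then $N(\varepsilon)=\infty$. The sample size in this condition is chosen so that about $N$ points fall in $K$.

**Theorem 2.8.** *There is an absolute constant $c$ with the following property. Let all members of $\mathcal C$ have volume at least $v>0$, and let $0<\varepsilon\le1/c$. Put $N=N(\varepsilon)$ and $n'=n(\varepsilon)+1/\varepsilon$. Then*

$$n(c\varepsilon)\le c\,N\log\frac Nv\qquad\text{and}\qquad N(c\varepsilon)\le c\,n'\log^2\frac{n'}v .$$

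**Proof of the first inequality.** Assume $N<\infty$, and put $\Lambda=\log(N/v)$. The learner first uses positive examples to locate $K$ in a finite net, by a local entropy argument as in [16]. It then uses negative examples to trim its estimate.

*The net.* For $u=1,\frac12,\frac14,\dots$, let layer $u$ consist of the concepts with volume in $(u/2,u]$. At most $2\Lambda$ layers are nonempty, and layer $u$ has diameter at most $2u$.

Work inside layer $u$, and take $M=\lceil10^4N/u\rceil$. For $\varepsilon u\le a\le2u$, Lemma 2.2 covers any ball of radius $a$ by at most $\exp(c_1N\Lambda a/u)$ balls of radius $a/6$. Iterating, we cover it by at most $\exp(2c_1N\Lambda a/u)$ balls of radius less than $\varepsilon u$.

Choose in each layer a maximal set with pairwise distances at least $2\varepsilon u$, and let $\mathcal N$ be the union of these sets. Each of the small balls contains at most one chosen concept of its layer. So every $\mathcal P\subseteq\mathcal N$ that lies in layer $u$ and has diameter at most $a$ satisfies

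$$\#\mathcal P\le\exp(2c_1N\Lambda a/u). \tag{2}$$

*The positive examples.* Draw $n$ positive examples. Say that $L\in\mathcal N$ passes if it misses at most $8\varepsilon n$ of them. Let $K_0$ be a passing set of least volume, or any concept if none passes.

Some member of $\mathcal N$ is within distance $4\varepsilon|K|$ of $K$. By Chernoff's bound it passes with probability at least $1-e^{-\varepsilon n}$, and then $|K_0|\le(1+4\varepsilon)|K|$.

For $\sigma\ge\varepsilon$, let $\mathcal N_\sigma$ consist of those $L\in\mathcal N$ with $|L|\le(1+4\varepsilon)|K|$ and $|K\setminus L|\le\sigma|K|$. Such sets satisfy $|K\triangle L|\le(2\sigma+4\varepsilon)|K|$. The part of $\mathcal N_\sigma$ in layer $u$ has diameter at most $24\sigma u$. This is trivial for $\sigma>1/2$, while for $\sigma\le1/2$ only layers with $u\ge|K|/2$ occur. By (2) and $N\sigma\ge1$,

$$\#\mathcal N_\sigma\le\exp(c_2N\Lambda\sigma).$$

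If $\sigma\ge32\varepsilon$ and $|K\setminus L|>\sigma|K|/2$, then $L$ passes with probability at most $e^{-\sigma n/16}$. Take $n=\lceil c_3N\Lambda\rceil$ and sum over $\sigma=32\varepsilon,64\varepsilon,\dots$. Since $\varepsilon N\Lambda\ge\log(1/\varepsilon)$, a large $c_3$ makes the total failure probability at most $\varepsilon$. Outside this event $K_0\in\mathcal N_{16\varepsilon}$, and hence

$$|K\triangle K_0|\le36\varepsilon|K|\le72\varepsilon|K_0|.$$

*The negative examples.* Now put $a=72\varepsilon|K_0|$ and $M=\lceil N/|K_0|\rceil$, so that $1\le aM\le144\varepsilon N$. Let $\mathcal S=\{K_0\setminus L:L\in B(K_0,a)\}$. We have

$$\lambda_M(K_0\setminus L)=|K_0\setminus L|+\xi_M(L\cap K_0)-\xi_M(K_0).$$

By Lemma 2.1, the hypothesis of Lemma 2.3 therefore holds with $s=3a$.

Start with $T=\emptyset$ and maintain the hypothesis

$$H=K_0\setminus U(T).$$

Whenever a negative example lies in $H$, add it to $T$. If the first stage succeeded, all added points belong to $K_0\setminus K\in\mathcal S$. So there are at most $6aM\le864\varepsilon N$ corrections, and at all times $|K\setminus H|\le7a=O(\varepsilon)|K|$.

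Process $N$ negative examples, and return the hypothesis held just before a uniformly chosen one of them. Its expected $D^-$-measure is the expected number of corrections divided by $N$. Including the failure probability of the first stage, we obtain $\mathbb E(\varepsilon^++\varepsilon^-)=O(\varepsilon)$. $\square$

**Proof of the second inequality.** Assume $n=n(\varepsilon)<\infty$. Now put $\Lambda=\log(n'/v)$, so that $e^{-\Lambda}\le\varepsilon v$. Fix $K\in\mathcal C$ and $a=\eta|K|$ with $\eta\ge c\varepsilon$. Let $N^*=\lceil c_4n'\Lambda^2\rceil$ and $M=\lceil N^*/|K|\rceil$. We must show that $\Delta_M(B(K,a))\le a/100$.

Draw $x_1,\dots,x_M$, and let $L$ maximize $\xi_M$ on $B(K,a)$. If $L$ contains the whole sample, put $H=R$. Otherwise let $i_0$ be the first index with $x_{i_0}\notin L$. We apply boosting [10] to the negative side, in $r=\lceil4\Lambda\rceil$ rounds.

In round $j$, give each index $i$ with $x_i\notin L$ the weight $\exp(\#\{k<j:x_i\in H_k\})$. Let $\nu_j$ be the corresponding distribution on sample points. Obtain $H_j$ by running the learner with target $L$, where each negative example is drawn from $\nu_j$ with probability $8\varepsilon$ and equals $x_{i_0}$ otherwise. Finally, let $H$ consist of the points that lie in at least $r/2$ of the sets $H_j$.

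Given the sample and the earlier rounds, $\nu_j(H_j)$ has mean at most $1/8$. The expected total weight after round $r$ is thus at most $M(1+(e-1)/8)^r\le Me^{r/4}$. A sample point in $H\setminus L$ has final weight at least $e^{r/2}$. A point of $L\setminus H$ is missed by more than half of the $H_j$. Consequently

$$\mathbb E\lambda_M(H\setminus L)\le e^{-r/4}\le\varepsilon|K|,\qquad \mathbb E|L\setminus H|\le2\varepsilon(|K|+a). \tag{3}$$

Let $W$ record the case, the index $i_0$, all positive examples, the indices of all negative examples, and the seeds. The set $I$ of recorded indices has $\mathbb E\#I\le1+8\varepsilon rn$. We define $Q$ one coordinate at a time and bound $J$ by the chain rule.

- The case and $i_0$ are uniform, and the seeds have their usual law. This contributes at most $\log(2M)$.
- Each negative index is uniform with probability $8\varepsilon$ and equals $i_0$ otherwise. By convexity of the divergence, each contributes at most $8\varepsilon\log M$.
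- Each positive example has law $\lambda$ with probability $\varepsilon$ and is uniform on $K$ otherwise. Each contributes at most $6\eta\Lambda$.

To check the last bound, consider the density of the uniform distribution on $L$ with respect to this mixture. It is everywhere at most $1/(\varepsilon v)\le e^\Lambda$, which settles the case $\eta>1/2$. If $\eta\le1/2$, the density on $K\cap L$ is at most $((1-\varepsilon)(1-\eta))^{-1}\le e^{4\eta}$, and $|L\setminus K|/|L|\le2\eta$. The divergence is then at most $4\eta+2\eta\Lambda$.

Since $\varepsilon\le\eta$ and $\eta n'\ge1$, both $J$ and $\mathbb E\#I$ are $O(\eta n'\Lambda(\Lambda+\log M))$. Lemma 2.5 with $\theta=1/300$, together with (3), gives

$$\Delta_M(B(K,a))\le\frac a{300}+\big(5\varepsilon|K|+4\varepsilon a\big)+c_5\,a\,\frac{n'\Lambda(\Lambda+\log M)}{N^*},$$

where $c_5$ does not depend on $c_4$. We have $\log M=O(\Lambda+\log c_4)$, so the last term is at most $a/300$ if $c_4$ is large. The middle term is at most $9a/c$, which is at most $a/300$ if $c$ is large. $\square$

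The difficulty that Kern had to overcome was that convex bodies may be arbitrarily flat. We now drop the lower bound on the volume as well. Say that $\mathcal C$ is *learnable in volume* if, for each $\eta>0$, a fixed number of positive examples suffices to find, with probability at least $1-\eta$, a concept $K_0$ with $|K\triangle K_0|\le\eta|K|$. Let $\Delta^K_M$ be defined like $\Delta_M$, with the uniform distribution on $K$ in place of $\lambda$.

**Theorem 2.9.** *(a) For every $m$ there is a learner using at most $2m$ positive and $m$ negative examples such that, for any two distributions $D^+$ and $D^-$ on $R$,*

$$\mathbb E\big(1-D^+(H)+D^-(H)\big)\le\inf_{L\in\mathcal C}\big(1-D^+(L)+D^-(L)\big)+2\,\mathbb E\sup_{L\in\mathcal C}\big|D^+(L)-D^+_m(L)\big|.$$

*(b) Every learnable class satisfies*

$$\inf_{M\ge1,\ \eta>0}\ \sup_{K\in\mathcal C}\ \Delta_M^K\big(B(K,\eta|K|)\big)=0. \tag{4}$$

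*A class that is learnable in volume is learnable if and only if (4) holds.*

**Proof.** (a) Use Lemma 2.4 with $\alpha=D^+$ and $\beta=D^-$, taking for $g$ the empirical measure of $m$ further positive examples. Then average over $g$ and apply the triangle inequality to the last term.

(b) Suppose that $n=n(\varepsilon)<\infty$, where $\varepsilon\le1$. Put $\eta=\varepsilon/n$ and fix $K$. Draw $M$ uniform points from $K$, and let $L\in B(K,\eta|K|)$ have the largest shortage. If $L$ contains them all, put $H=R$. Otherwise run the learner with $D^-$ uniform on the sample points outside $L$, but with fresh positive examples from $K$.

The uniform distributions on $K$ and $L$ differ by at most $\eta$ in total variation. Hence the expected sum of the errors with respect to $L$ is at most $\varepsilon+2n\eta=3\varepsilon$. Measuring $L\setminus H$ by the uniform distribution on $K$ adds at most $\eta\le\varepsilon$. Apply Lemma 2.5 with that distribution in place of $\lambda$, with $\theta=\varepsilon$, $\#I\le n$ and $J=\log2+n\log M$. This gives

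$$\Delta_M^K\big(B(K,\eta|K|)\big)\le9\varepsilon+o(1)$$

as $M\to\infty$, uniformly in $K$. Thus (4) holds.

Conversely, assume (4) and learnability in volume. Given $0<\gamma\le1$, choose $M$ and $\eta\le\gamma$ for which the supremum in (4) is at most $\gamma$. With probability at least $1-\gamma$, we find $K_0$ with $|K\triangle K_0|\le\eta|K|/2\le\eta|K_0|$. Under the uniform distribution on $K_0$, the family $\{K_0\setminus L:L\in B(K_0,\eta|K_0|)\}$ satisfies the hypothesis of Lemma 2.3 with $s=2\gamma$. The correction procedure from Theorem 2.8, run on $M$ negative examples, then has expected errors $O(\gamma)$. $\square$

## 3. Remarks

Theorem 2.9(a) recovers the learnability of convex bodies, apart from Kern's bound on the running time and the convexity of his hypothesis. It also covers unions of $k$ convex bodies of arbitrary volumes. Indeed, round a convex body $K$ by Löwner's theorem and use a fine grid, as in [13]. This gives a list of pairs $A\subseteq A'$, of length depending only on $d$ and $\gamma$, such that $A'\setminus A$ occupies at most a fraction $\gamma$ of $K$ and every convex set lies between the members of some pair. The uniform distribution on $K_1\cup\dots\cup K_k$ is at most the sum of those on the $K_i$. Taking unions and intersections gives such a list for this distribution and for all unions of $k$ convex sets, with $k^2\gamma$ in place of $\gamma$. So the last term in Theorem 2.9(a) tends to zero uniformly in the target.

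One feature of the convex hull survives in every learnable class with volumes bounded below. The bound $O(\varepsilon N)$ on the number of corrections in Theorem 2.8 holds even if an adversary chooses the negative points. If the first stage succeeds and a counterexample is supplied whenever one exists, the learner ends with $H\subseteq K$ and $\varepsilon^+=O(\varepsilon)$.

The criterion of Corollary 2.7 is strictly stronger than that of Benedek and Itai. Consider the finite unions of rational rectangles that are proper subsets of the unit square, with area at least $1/2$ and perimeter at most $5$. This class is totally bounded, by the compactness theorem for sets of bounded perimeter. Cutting a tiny hole around each sample point shows that $\Delta_M=1$ for all $M$. By Theorem 2.6(b), no learner does better in the worst case than the empty hypothesis.

The criterion is strictly weaker than two-sided uniform convergence, as the sets $[0,\frac12]\cup F$ with $F\subseteq[0,1]$ finite show. A similar example shows that hypotheses outside $\mathcal C$ are needed. Fix infinitely many disjoint pairs of points in $(\frac12,1]$, and let each concept consist of $[0,\frac12]$ and exactly one point of every pair. Then $\Delta=0$, but a hypothesis in $\mathcal C$ must guess on every pair that has not been seen.

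The price of arbitrary negative examples can be very large. Monotone Boolean functions of $d$ variables can be learned to constant error from $2^{O(\sqrt d\log d)}$ uniform labeled examples [5]. Now take $M=\lfloor2^dd^{-7\sqrt d}\rfloor$ uniform points. Remove from the cube the origin and all points lying at or below a sample point of weight at most $d/2+3\sqrt d$. The removed volume is at most $e^{-18}+M(d+1)^{6\sqrt d}2^{-d}$, and the expected fraction of the sample that remains is at most $e^{-18}$. For large $d$, the monotone sets of volume at least $1/2$ therefore have $\Delta_M>1/2$. By Theorem 2.8, they require $2^{d-O(\sqrt d\log d)}$ examples in Kern's model at a small constant error.

Some dependence on $v$ in Theorem 2.8 is unavoidable. A class of $m$ disjoint intervals of length $1/m$ is learned from one example. Yet $N(\varepsilon)$ is at least of order $\log m$, since a smaller sample leaves an interval empty.

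Nor can learnability in volume be omitted from Theorem 2.9(b). For each $k$, take a separate copy of $\mathbb F_q^2$ of volume $2^{-k}$, where $q>4k$ is prime. Let the concepts be the graphs of polynomials of degree less than $k$. Small balls contain only their centers, so (4) holds. But if $D^-$ is uniform on the rest of the copy, then any fixed number of positive and negative examples is nearly uniform on that copy as $k\to\infty$. So the class is not learnable.

We leave open a criterion for classes that contain arbitrarily small concepts and are not learnable in volume. It would also be interesting to know for which classes the sets $U(T)$ of Lemma 2.3 can be replaced by efficiently computable ones.
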